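# Exact memory scaling laws for one-pass optimizers in Gaussian matrix regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon, Shampoo and K-FAC raise the question of how much any optimizer can gain from matrix structure. We study this question in the matrix-valued regression model of Wang, Paquette and Agarwala, with Gaussian inputs of known covariance, a Gaussian teacher and noiseless labels. The optimizer reads $n$ samples once, in batches of size $o(n)$, and carries $m$ bits between batches. Its computation is unrestricted.

For isotropic $N\times N$ problems with $n\asymp N^2$, we prove a threshold at $m\asymp N^3$. SGD is asymptotically optimal when $m=o(N^3)$, and it can be beaten with $cN^3$ bits for every $c>0$. When both covariances have eigenvalues $j^{-\alpha}$ with $\alpha>1$, and $N=n^\omega$ with $1/2<\omega\le1$, the threshold spreads into a continuous law. We determine the optimal risk, including its leading constant, for every $m=n^\mu$ with $\mu>1$. The constant equals that of preconditioned SGD up to $m=n^{3/2}$, then decreases strictly, and reaches the Bayes value at $m=nN$.

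## 1. Introduction

Many recent optimizers treat the weights of a layer as a matrix. K-FAC [7] and Shampoo [4] use Kronecker-factored preconditioners, and Muon [5] approximately orthogonalizes the momentum. To compare Muon with SGD, Wang, Paquette and Agarwala [17] introduced a linear regression problem whose measurements have rank one, like the per-sample gradients of a layer. They argued that the nonlinearity of Frobenius-normalized Muon disappears on isotropic data, asked whether other normalizations would help, and proposed anisotropic data as the next case. Paquette et al. [12] then derived deterministic dynamics for a family of spectral optimizers in this model. They found no benefit from whitening on isotropic data and a preconditioning effect on anisotropic data.

These works compare particular update rules. They leave open how well the best rule could do. That question needs a resource constraint, since an optimizer that stores all its data can compute the posterior mean. We constrain only the size of its state.

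Memory lower bounds for learning were established by Raz [13] for parities and by Sharan, Sidford and Valiant [14] for regression. For dense Gaussian measurements in dimension $d$, recent work shows that $\Omega(d\log(1/\epsilon))$ noiseless samples are needed for accuracy $\epsilon$ with $O(d^2)$ bits [9, 10]. Sample-complexity guarantees for a memory-constrained preconditioned method appear in [18]. The bounds of [9, 10, 14] do not identify leading constants. They also do not transfer to rank-one measurements: for square matrices, $d$ samples consist of only $O(d^{3/2})$ numbers.

We find the optimal risk to leading order for isotropic and for power-law data. In both cases the relevant quantity is $r=m/n$, the memory available per sample. Roughly, the best optimizer stores the first $r$ coordinates of both input vectors. It fits the $r\times r$ corner of the weight matrix by weighted ridge regression and runs preconditioned SGD on the rest. For power-law data, the entries being learned lie along a hyperbola, and the corner covers a fraction of them that is linear in $\log m$. This produces a continuous trade-off between memory and risk.

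The two ends of the trade-off obey familiar equations. One is the online Bayesian recursion of statistical physics [6, 11], and the other is the fixed-point equation of ridge regression. Both also occur as approximations to Gaussian process learning curves [15]. Our lower bound builds on the posterior replica method of [10]. The new ingredient is a sharp, weighted replica inequality that remains tight when part of every sample is retained.

Section 2 sets up the model and Section 3 the algorithms. Section 4 states the results, which Section 5 discusses. The appendices contain the proofs.

## 2. Preliminaries

A sample consists of independent centered Gaussian vectors $x_{\rm out}\in\mathbb R^{N_{\rm out}}$ and $x_{\rm in}\in\mathbb R^{N_{\rm in}}$, with known covariances $\Sigma_{\rm out},\Sigma_{\rm in}$, and the label $y=x_{\rm out}^\top W^\star x_{\rm in}$. The teacher $W^\star$ has independent standard Gaussian entries. The risk is
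$$\mathscr R(W)=\tfrac12\mathbb E_{x_{\rm out},x_{\rm in}}\big(x_{\rm out}^\top(W-W^\star)x_{\rm in}\big)^2 .$$

We work in the eigenbases of the covariances. Put $\theta=\Sigma_{\rm out}^{1/2}W^\star\Sigma_{\rm in}^{1/2}$, and define $w$ from $W$ in the same way. Then
$$y=\langle z,\theta\rangle,\qquad z=a\otimes x,\qquad \mathscr R=\tfrac12\|w-\theta\|^2, \tag{1}$$
where $a,x$ are standard Gaussian vectors and the entries $\theta_{ij}\sim N(0,\lambda_{ij})$ are independent. Here $\lambda_{ij}$ is the product of the $i$th output eigenvalue and the $j$th input eigenvalue.

We also use (1) with a general array $\Lambda=(\lambda_{ij})$, discarding entries of variance zero. We treat $\theta,w,z$ as vectors and $\Lambda$ as a diagonal operator. Let $\iota(\Lambda)$ be the largest row or column sum of the array. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. We write $H,h,I,D$ for entropy, differential entropy, mutual information and relative entropy.

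## 3. Optimization Algorithms

### 3.1. Optimizers with limited memory

**Definition 1** *An optimizer with memory $m$ reads the samples once, in batches of size $B$. It computes each new state from the previous state and the whole current batch, by an arbitrary measurable rule that may be randomized and time dependent. Each state is discrete and has entropy at most $m$ bits. The output is computed from the last state. We write $\mathscr R^\star(n,m)$ for the infimum of the expected risk after $n$ samples.*

Throughout, $B$ is any batch size that is negligible compared with the total number of samples. Gradient methods with larger batches are also covered, because a gradient can be accumulated one sample at a time. On an $N\times N$ problem, SGD, Adam, Muon with any normalization, Shampoo and K-FAC have $m=N^{2+o(1)}$ when run with polylogarithmic precision.

Decreasing $\Lambda$ entrywise cannot increase $\mathscr R^\star$. To see this, write the larger teacher as an independent sum $\theta'+\theta''$ and fix a value of $\theta''$ that is at least as favorable as the average. To learn $\theta'$, add $\langle z,\theta''\rangle$ to each label, run the given optimizer, and subtract $\theta''$ from its output.

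### 3.2. The corner algorithm

Call the first $r_{\rm out}$ coordinates of $a$ and the first $r_{\rm in}$ coordinates of $x$ *stored*. Let $S=[r_{\rm out}]\times[r_{\rm in}]$ be the corner and $U$ its complement. Subscripts $S,U$ denote restrictions. Rescaling $\theta$ only rescales the risk, so we use the following normalization.

**Assumption 2** *As $n\to\infty$, the following hold for some constant $K$.*

1. *The nonzero $\lambda_{ij}$ lie in $[n^{-K},K/n]$, and $\iota(\Lambda)\to0$.*
2. *$N_{\rm in},N_{\rm out}\le n$ and $r_{\rm in}+r_{\rm out}\le n^{1-1/K}$.*
3. *For $\bullet\in\{S,U\}$ and $s\ge0$, the finite limit $F_\bullet(s)=\lim\operatorname{Tr}(\Lambda_\bullet^{-1}+sn)^{-1}$ exists. Moreover $F_U(0)>0$, and either $S=\emptyset$ or $F_S(0)>0$.*
4. *Some $\Omega\subset U$ of size $O(n\log n)$ satisfies $\sum_{U\setminus\Omega}\lambda_{ij}\to0$.*

Split $\tau n$ samples into $T$ blocks of size $b\sim\beta n$, where $\beta=\tau/T$. Define $e_{\bullet,t}=F_\bullet(s_{\bullet,t})$ and $q_t=e_{U,t}+e_{S,t}$ through
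$$s_{U,t}=\beta\sum_{t'<t}\frac1{e_{U,t'}+e_{S,t'}},\qquad s_{S,t}=\beta\sum_{t'<t}\frac1{e_{U,t'}+F_S(s_{S,t})}. \tag{2}$$
For $t\ge1$ the second equation has a unique solution, because its right side divided by $s_{S,t}$ is strictly decreasing. The two equations differ in one time index. A stored sample can be refitted with today's knowledge of the corner, whereas a gradient retains the errors present when it was computed.

Start from $w_0=0$, and let $\mathsf P$ project onto $\Omega$. In block $t$, with samples indexed by $l$, compute
$$G_t=\frac1b\sum_l(\langle z_l,w_t\rangle-y_l)z_{l,U},\qquad \tilde y_l=y_l-\langle z_{l,U},w_{U,t}\rangle,$$
and give each sample the weight $1/v_l$, where $v_l=e_{U,t}$. Then update
$$w_{U,t+1}=w_{U,t}-\frac b{q_t}C_{U,t+1}\mathsf PG_t,\qquad C_{U,t+1}=\Big(\Lambda_U^{-1}+\sum_{t'\le t}\frac b{q_{t'}}\mathsf P\Big)^{-1}, \tag{3}$$
$$w_{S,t+1}=C_{S,t+1}\sum_l\frac{z_{l,S}\tilde y_l}{v_l},\qquad C_{S,t+1}=\Big(\Lambda_S^{-1}+\sum_l\frac{z_{l,S}z_{l,S}^\top}{v_l}\Big)^{-1}. \tag{4}$$
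The sums in (4) run over all samples seen so far. In the original coordinates, (3) is SGD on $\Omega$ with a damped Kronecker preconditioner of the form $(\mathrm{Id}+c_t\Sigma_{\rm out}\otimes\Sigma_{\rm in})^{-1}$.

## 4. Main results

We begin with the isotropic setting of [17], normalized so that $\mathbb E\|\theta\|^2=1$.

**Theorem 3 (Isotropic memory threshold)** *Let $d=N_{\rm in}N_{\rm out}$, $N=\max(N_{\rm in},N_{\rm out})$ and $\lambda_{ij}=1/d$. Suppose $\min(N_{\rm in},N_{\rm out})/\log N\to\infty$, and fix $\tau>0$.*

*(a) If $m=o(Nd)$, then $\liminf2\mathscr R^\star(\tau d,m)\ge e^{-\tau}$. SGD on (1), started at zero with step size $B/d$, attains this limit with memory $O(d\log d)$.*

*(b) Let $w$ be the output of an optimizer with memory $o(Nd)$ and bounded expected risk. Let $w^{\rm SGD}$ be the SGD iterate on the same $\tau d$ samples. Then*
$$2\,\mathbb E\mathscr R(w)=e^{-\tau}+\mathbb E\|w-w^{\rm SGD}\|^2+o(1).$$

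*(c) For every $c>0$, $\limsup2\mathscr R^\star(\tau d,cNd)<e^{-\tau}$. As $c\to\infty$, this upper limit tends to the unrestricted optimum $(1-\tau)_+$.*

**Remark 4** *In this setting, no choice of normalization, momentum or Newton–Schulz polynomial lets finite-precision Muon improve on SGD in the limit. Its excess risk is exactly half its mean squared distance from the SGD iterate.*

To state the anisotropic law, fix $\alpha>1$ and put $c_\alpha=\int_0^\infty\frac{du}{1+u^\alpha}=\frac{\pi/\alpha}{\sin(\pi/\alpha)}$. For $\rho\in[0,1]$ let
$$\Psi(\rho)=\int_0^1\frac{du}{\rho+(1-\rho)u^{1-\alpha}},\qquad A_S=\rho\,\Psi(\rho)^{1-1/\alpha},\qquad A_U=(1-\rho)\alpha^{1/\alpha-1}.$$
Define $\mathsf C_\alpha$ parametrically by
$$f=\frac{A_S}{A_S+A_U},\qquad \mathsf C_\alpha(f)=(A_S+A_U)^{-\alpha}. \tag{5}$$
The function $\Psi$ increases strictly from $1/\alpha$ to $1$. Hence $\rho\mapsto f$ is an increasing bijection of $[0,1]$, and $\mathsf C_\alpha$ decreases continuously and strictly from $\alpha^{\alpha-1}$ to $1$.

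**Theorem 5 (Memory scaling law for power-law data)** *Let both covariances have eigenvalues $j^{-\alpha}$, $1\le j\le N$, with $\alpha>1$. Let $N=\lfloor n^\omega\rfloor$ with $1/2<\omega\le1$, and let $m=n^{\mu+o(1)}$ with $\mu>1$. Then*
$$2\mathscr R^\star(n,m)\sim \mathsf C_\alpha(f)\;n^{1-\alpha}\Big(c_\alpha\log\frac{N^2}n\Big)^{\alpha},\qquad f=\min\Big\{1,\frac{(2\mu-3)_+}{2\omega-1}\Big\}.$$
*The corner algorithm with a warm start comes arbitrarily close to this constant. For $\mu\le3/2$ it does so with an empty corner.*

At equal risk, the best optimizer with $n^{3/2}$ bits thus needs $\alpha$ times as many samples as the Bayes estimator. Taking $\mu=2\omega$ gives the answer for states of the size used in practice.

**Corollary 6** *In Theorem 5, write $n=N^{\chi+o(1)}$ with $1\le\chi<2$. An optimizer with $N^{2+o(1)}$ bits can improve on the leading constant of preconditioned SGD (3) if and only if $\chi<4/3$.*

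Both theorems rest on a more general result. A *panel of length $N_0$* is a block of the array formed by a set of stored rows and $N_0$ unstored columns, on which $\lambda_{ij}$ lies in $[1/(Kn),K/n]$ and does not depend on the column. The roles of rows and columns may be exchanged. We call $U$ *panelled* if its nonzero entries form a union of panels of a common length, different panels use different unstored coordinates, and both sides of every panel are uniformly $\gg\log n$.

**Theorem 7 (Optimal risk recursion)** *Suppose Assumption 2 holds, and fix $\tau$ and $T$.*

*(a) The corner algorithm has $2\,\mathbb E\mathscr R\to q_T$ and memory $O(n(r_{\rm in}+r_{\rm out}+\log n)\log n)$.*

*(b) If $U$ is panelled with length $N_0$ and $m=o(nN_0)$, then*
$$\liminf2\mathscr R^\star(\tau n,m)\ge q_T-K\sqrt\beta,$$
*where $K$ does not depend on $T$.*

## 5. Discussion

In this model the relevant memory scale is set by the rank-one structure of the samples. On isotropic data with $n\asymp N^2$, an optimizer must carry about $N$ times more state than the weight matrix before it can beat SGD. On power-law data with $n=N^\chi$ and $4/3\le\chi<2$, a damped Kronecker preconditioner is already optimal among methods whose state is about the size of the weights. Earlier in training, a state of that size can hold useful parts of every sample, and the optimal constant is strictly smaller.

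The results have limitations. They concern Gaussian data, a Gaussian teacher and exact labels. The matching algorithm knows the covariances, although the lower bounds also apply to methods that must learn them. Theorem 5 takes equal exponents on the two sides, and its convergence should be expected to be logarithmically slow. We do not compute the anisotropic risk of Muon itself. Theorem 5 supplies the benchmark against which such a computation can be measured.

## Appendix A. Risk of the corner algorithm

Constants $K$ may change from line to line and do not depend on $n$ or $\beta$. The notation $o(\cdot)$ refers to $n\to\infty$ at fixed $\beta$.

Since $F_\bullet(s)\ge F_\bullet(0)/(1+Ks)$, recursion (2) gives $s_{\bullet,t}\le K$ and $e_{U,t}\ge1/K$. It also gives $e_{S,t}\ge1/K$ when $S\ne\emptyset$. Both sequences $e_{\bullet,t}$ are nonincreasing.

### A.1. Quadratic forms and weighted ridge regression

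In this subsection, the coordinates of $a,x$ need only be independent, with mean zero, variance one and bounded fourth moments.

**Lemma 8** *If $0\preceq Q\preceq\Lambda$, then $\operatorname{Var}(z^\top Qz)\le K\iota(\Lambda)\operatorname{Tr}\Lambda$. For every symmetric $Q$, $\|z^\top Qz\|_{L^2}\le K\|Q\|_1$.*

**Proof** Given $a$, the form equals $x^\top Q^ax$, where $0\preceq Q^a\preceq\operatorname{diag}_j(\sum_ia_i^2\lambda_{ij})$. Its expected conditional variance is therefore at most $K\sum_j(\sum_i\lambda_{ij})^2$. Its conditional mean is a quadratic form in $a$ whose matrix lies between $0$ and $\operatorname{diag}_i(\sum_j\lambda_{ij})$. That form has variance at most $K\sum_i(\sum_j\lambda_{ij})^2$. For the second claim, diagonalize $Q$ and use $\mathbb E\langle z,v\rangle^4\le K\|v\|^4$. ■

The next lemma uses the standard leave-one-out argument; compare [1].

**Lemma 9** *Suppose $\|\Lambda\|\le K/n$, $\iota(\Lambda)\to0$ and $\operatorname{Tr}(\Lambda^{-1}+sn)^{-1}\to F(s)<\infty$ for $s\ge0$. Take finitely many blocks of size $b\sim\beta n$, with $v_l$ equal to a constant $v_{(t)}>0$ on block $t$. Let $C=(\Lambda^{-1}+\sum_lz_lz_l^\top/v_l)^{-1}$.*

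*(a) $\operatorname{Tr}C\to F(s)$ in $L^2$, where $s=\beta\sum_t(v_{(t)}+F(s))^{-1}$.*

*(b) Condition on a $\sigma$-field that determines the $z_l$. Suppose that $\theta$ has second moment $\Lambda$ and $\tilde y_l=\langle z_l,\theta\rangle+\xi_l$, where the $\xi_l$ have second moments $\hat v_l$ and are orthogonal to $\theta$ and to each other. Then the second moment $\hat C$ of $\theta-C\sum_lz_l\tilde y_l/v_l$ satisfies*
$$\|C^{-1/2}\hat CC^{-1/2}-\mathrm{Id}\|_1\le\sum_l|\hat v_l/v_l-1|.$$

**Proof** (a) Let $C_{-l}$ omit sample $l$. Since $\|C-C_{-l}\|_1\le\|\Lambda\|$, the Efron–Stein inequality gives $\operatorname{Var}\operatorname{Tr}C=O(1/n)$. Put $\hat s=n^{-1}\sum_l(v_l+\mathbb E\operatorname{Tr}C)^{-1}$ and $\bar C=(\Lambda^{-1}+\hat sn)^{-1}$. The resolvent and Sherman–Morrison identities give
$$\operatorname{Tr}(\bar C-C)=\sum_l\frac{z_l^\top C_{-l}\bar Cz_l}{v_l+z_l^\top C_{-l}z_l}-\hat sn\operatorname{Tr}(C\bar C).$$
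Each numerator is bounded in absolute value by $\|\Lambda\|z_l^\top\Lambda z_l$, which is $O(1/n)$ in $L^2$. Its mean is $\mathbb E\operatorname{Tr}(C\bar C)+O(n^{-2})$. By Lemma 8, each denominator equals $v_l+\mathbb E\operatorname{Tr}C+o(1)$ in $L^2$. Hence $\mathbb E\operatorname{Tr}C=\operatorname{Tr}\bar C+o(1)$. Every limit point of $\hat s$ thus solves the stated equation, whose solution is unique.

(b) We have $\hat C=C(\Lambda^{-1}+\sum_l\hat v_lz_lz_l^\top/v_l^2)C$ and $z_l^\top Cz_l/v_l\le1$. ■

### A.2. Proof of Theorem 7(a)

Let $\mathcal A_t$ be generated by the stored coordinates of the blocks before $t$, and let $\mathcal A=\mathcal A_T$. Put
$$\Delta_t=\theta-w_t,\qquad C_t=C_{S,t}\oplus C_{U,t},\qquad \hat C_t=\mathbb E[\Delta_t\Delta_t^\top\mid\mathcal A].$$
The matrix $\hat C_t$ is $\mathcal A_t$-measurable. We show by induction that
$$\mathbb E\|C_t^{-1/2}\hat C_tC_t^{-1/2}-\mathrm{Id}\|_1=o(n). \tag{6}$$
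Since $\|C_t\|\le K/n$, (6) implies $\mathbb E\|\hat C_t-C_t\|_1\to0$. Lemma 9(a) gives $\operatorname{Tr}C_t\to q_t$, so (6) proves the risk formula. By Lemma 8, it also implies that a sample of block $t$ satisfies
$$\hat v_l:=\mathbb E[\langle z_{l,U},\Delta_{U,t}\rangle^2\mid\mathcal A]\to e_{U,t},\qquad \mathbb E[\langle z_l,\Delta_t\rangle^2\mid\mathcal A]\to q_t\quad\text{in }L^1. \tag{7}$$

At $t=0$ we have $\hat C_0=C_0$. Assume (6) up to time $t$.

*Cross terms.* Negating all unstored coordinates of $x$, together with the corresponding columns of $\theta$, is a symmetry of the data and of the algorithm. The same holds for $a$ and the rows. Therefore the $(S,U)$ block of $\hat C_{t+1}$ vanishes.

*The corner.* Given $(\mathcal A,\theta)$, the errors $\tilde y_l-\langle z_{l,S},\theta_S\rangle$ are martingale differences. Lemma 9(b) and (7) give (6) on $S$.

*The complement.* Write $q=q_t$, $C=C_{U,t}$ and $C_+=C_{U,t+1}$. Let $V_l=\mathbb E[z_{l,U}z_{l,U}^\top\mid\mathcal A]$, and let $\bar V$ be its average over the block. The diagonal blocks of $V_l$ are identities or outer products of stored subvectors, and its other blocks vanish. With $r=r_{\rm in}+r_{\rm out}=o(n)$, it follows that $\mathbb EV_l^2\preceq(r+2)\mathrm{Id}$ and $\mathbb E\|\bar V-\mathrm{Id}\|^2\to0$.

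Put $\zeta_l=\langle z_l,\Delta_t\rangle z_{l,U}-V_l\Delta_{U,t}$. Then (3) reads
$$C_+^{-1/2}\Delta_{U,t+1}=(\mathsf D-\mathsf E)C^{-1/2}\Delta_{U,t}-\frac1qC_+^{1/2}\mathsf P\sum_l\zeta_l,$$
where $\mathsf D=(C_+C^{-1})^{1/2}$ and $\mathsf E=\frac bqC_+^{1/2}\mathsf P(\bar V-\mathrm{Id})C^{1/2}$. We have $\|\mathsf D\|\le1$ and $\|\mathsf E\|+\|\mathsf E\|_1/n\le K\|\bar V-\mathrm{Id}\|$, and $\bar V$ is independent of $\mathcal A_t$. So the first term has conditional second moment $\mathsf D^2$, up to $o(n)$ in expected trace norm.

Given $(\mathcal A,\Delta_t)$, the $\zeta_l$ are independent and centered. Moreover
$$\mathbb E[\zeta_l\zeta_l^\top\mid\mathcal A]=\mathbb E[(z_l^\top\hat C_tz_l)\,z_{l,U}z_{l,U}^\top\mid\mathcal A]-V_l\hat C_{U,t}V_l .$$
In the second moment of the second term we make three replacements, each at a cost $o(n)$ in expected trace norm:

- Replacing $z_l^\top\hat C_tz_l$ by $q$ costs at most $Kb\,\mathbb E[|z^\top\hat C_tz-q|\,z^\top\Lambda z]$. This is $o(n)$ by Lemma 8 and Cauchy–Schwarz given $\mathcal A_t$.
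- Dropping $V_l\hat C_{U,t}V_l$ costs at most $Kb\|\Lambda\|(r+2)\mathbb E\operatorname{Tr}\hat C_t=O(r+1)$.
- Replacing $\bar V$ by $\mathrm{Id}$ costs at most $Kb\,\mathbb E\|\bar V-\mathrm{Id}\|$.

What remains is $\frac bqC_+\mathsf P$. Since $\mathsf D^2+\frac bqC_+\mathsf P=\mathrm{Id}$, this proves (6).

*Memory.* The algorithm keeps $O(n(r+\log n))$ numbers. Round all of them, including running sums, to multiples of $n^{-A}$. There are finitely many blocks, and the derivatives of each update are bounded by polynomials in $n$ and in the norms of the data. For large $A$, rounding therefore changes the iterates in $L^2$ by less than any prescribed power of $n$, and (6) and (7) persist. Each rounded number has a polynomially bounded second moment, hence entropy $O(\log n)$. ■

## Appendix B. Lower bound for all optimizers

We use three standard inequalities.

- **(DV)** $\mathbb E_\nu\varphi\le D(\nu\|\nu')+\log\mathbb E_{\nu'}e^\varphi$ for probability measures $\nu,\nu'$ [3].
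- **(T)** A law $\nu$ can be coupled with $N(w,C)$ so that the mean squared distance is at most $2\|C\|\,D(\nu\|N(w,C))$ [16].
- **(BL)** If $\mathsf g$ is the standard Gaussian measure and $\Pi$ is a random orthogonal projection, then $\mathbb E\,D(\Pi\nu\|\Pi\mathsf g)\le\|\mathbb E\Pi\|\,D(\nu\|\mathsf g)$ for every fixed $\nu$.

The last is the entropy form of the geometric Brascamp–Lieb inequality; see [2]. It holds for relative Fisher information, because the relative score of $\Pi\nu$ is a conditional expectation of the projected score of $\nu$. Integration along the Ornstein–Uhlenbeck flow gives (BL).

### B.1. A weighted replica inequality

Let $\theta=(\theta_S,\theta_U)$ have any law with finite second moment. Consider data $\mathcal D=(g_l,y_l)_{l\le b}$ with
$$y_l=u_l+\langle\eta_l,g_l\rangle+\sigma\xi_l,\qquad\sigma>0 .$$
Here $u_l$ is a linear function of $\theta_S$, the vector $\eta_l$ is a linear function of $\theta_U$, and the $g_l,\xi_l$ are standard Gaussians independent of each other and of $\theta$. Let $M$ be a discrete message generated from $\mathcal D$.

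Put $\theta^0=\theta$, and draw $\theta^1,\dots,\theta^k$ independently from the posterior given $\mathcal D$. Write $\Theta=(\theta^0,\dots,\theta^k)$, and define
$$J=\frac1k\sum_{j=1}^kI(\theta^j;\theta^{<j}),\qquad J_U=\frac1k\sum_{j=1}^kI(\theta_U^j;\theta_U^{<j}).$$
Both are at most $I(\theta;\mathcal D)<\infty$. Let $R_{lj}$ be the squared distance from $\eta_l^j$ to the affine span of $\eta_l^0,\dots,\eta_l^{j-1}$.

**Lemma 10** *(a) $I(\theta;M)\le H(M)/k+J$ and $I(\theta_U;M)\le H(M)/k+J_U$.*

*(b) Let $u=(u_l)_{l\le b}$. For $0\le\rho<1$,*
$$(1-\rho)J+\rho J_U\le\frac12\sum_l\big(1+\log\mathbb Ey_l^2\big)+\frac{b\log(k+1)}{2k}-\frac{1-\rho}{2k}\sum_{l,j}\mathbb E\log R_{lj}-\rho\Big(h(u\mid\theta_U)-\frac b2\log(2\pi\rho)\Big).$$
*The last term is omitted when $\rho=0$.*

Part (a) is the replica argument of [10], and Gram determinants of replicas also appear in [9, 14]. The weighting in (b) is what accounts exactly for the stored coordinates.

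**Proof** (a) Each pair $(\theta^j,M)$ has the law of $(\theta,M)$, and $I(\theta^j;M)\le I(\theta^j;\theta^{<j})+I(\theta^j;M\mid\theta^{<j})$. The last terms sum to at most $H(M)$. The same argument applies to $\theta_U$.

(b) The replicas are independent given $\mathcal D$, and the $g_l$ are independent of each other and of $\theta^0$. Therefore
$$kJ=kI(\theta;\mathcal D)-I(\theta^1,\dots,\theta^k;\mathcal D\mid\theta^0)\le\frac k2\sum_l\log\frac{\mathbb Ey_l^2}{\sigma^2}-\sum_lI(\Theta;g_l).$$

Fix $l$. Put $t^j=u_l^j+\langle\eta_l^j,g_l\rangle$, let $\bar t$ be the average over $0\le j\le k$, and set $\varphi=-\frac1{2\sigma^2}\sum_j(t^j-\bar t)^2$. Since $y_l$ estimates $t^0$ with mean squared error $\sigma^2$,
$$\mathbb E\varphi=-\frac k{2\sigma^2}\mathbb E\operatorname{Var}(t^0\mid\mathcal D)\ge-\frac k2 .$$
Let $\delta_l=(u_l^j-u_l^0)_{j=1}^k$, let $\Gamma_l$ be the Gram matrix of $(\eta_l^j-\eta_l^0)_{j=1}^k$, and put $\Xi_l=\Gamma_l+\sigma^2(\mathrm{Id}+\mathbf 1\mathbf 1^\top)$. Integrating over a fresh Gaussian in place of $g_l$ gives
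$$\mathbb E_ge^\varphi=\sigma^k\sqrt{k+1}\,(\det\Xi_l)^{-1/2}\exp\big(-\tfrac12\delta_l^\top\Xi_l^{-1}\delta_l\big).$$
Apply (DV) to the law of $g_l$ given $\Theta$. The powers of $\sigma$ cancel, and we obtain
$$kJ\le\frac k2\sum_l(1+\log\mathbb Ey_l^2)+\frac b2\log(k+1)-\frac12\sum_l\mathbb E\big[\log\det\Xi_l+\delta_l^\top\Xi_l^{-1}\delta_l\big]. \tag{8}$$

Suppose $\rho>0$. The matrices $\Xi_l$ depend only on $\Theta_U$. Comparing the conditional law of $\delta=(\delta_l)$ with $\bigotimes_lN(0,\rho\Xi_l)$ gives
$$\frac12\sum_l\mathbb E\big[\log\det(2\pi\rho\Xi_l)+\rho^{-1}\delta_l^\top\Xi_l^{-1}\delta_l\big]\ge h(\delta\mid\Theta_U)\ge h(u^1,\dots,u^k\mid\theta^0,\Theta_U).$$
By data processing and the chain rule for relative entropy,
$$k\,h(u\mid\theta_U)-h(u^1,\dots,u^k\mid\theta^0,\Theta_U)\le\mathbb E\,D\Big(P_{\Theta_S\mid\Theta_U}\,\Big\|\,\bigotimes_{j=0}^kP_{\theta_S\mid\theta_U=\theta_U^j}\Big)=k(J-J_U).$$
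These two inequalities bound the quadratic terms in (8) from below. If $\rho=0$, drop those terms instead. The claim now follows from $\det\Xi_l\ge\det\Gamma_l=\prod_jR_{lj}$. ■

### B.2. Proof of Theorem 7(b)

We run the corner algorithm beside the given optimizer. We show that an observer who sees both learns almost nothing beyond what the corner algorithm knows.

We may assume that $\beta$ is small. Let $b$ be the least multiple of $B$ with $b\ge\beta n$, and freeze the optimizer after its last sample. Take $\Omega$ to be the union of the panels, so that $|\Omega|\asymp n$. The observer receives the stored coordinates exactly.

Let $M_t$ consist of the optimizer's state after block $t$, the rounded vector $\mathsf PG_t$ and the rounded values $\tilde y_l$ of that block. Then $H(M_t)=o(nN_0)$. Choose $k\to\infty$ such that $k=o(N_0)$ and $H(M_t)=o(nk)$ for all $t$.

Put $\mathcal H_t=\mathcal A_t\vee\sigma(M_0,\dots,M_{t-1})$, and define
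$$L_t=\mathbb E\big[D\big(\operatorname{Law}(\theta\mid\mathcal H_t)\,\|\,N(w_t,C_t)\big)\,\big|\,\mathcal A_t\big].$$
Define $L_t^U$ in the same way for the $U$ marginals. Then $0\le L_t^U\le L_t<\infty$ and $L_0=0$.

In Steps 1–4 we fix $t$, omit it from the notation, and put $\rho=e_S/q$. Information quantities are computed for fixed stored coordinates. We work on decreasing events $\mathcal E_t\in\mathcal A_t$ whose probabilities tend to one. On $\mathcal E_{t+1}$ we require the following, with deterministic error bounds:

- The trace norms in (6) are $o(n)$ and $\operatorname{Tr}C_S=e_S+o(1)$, at times $t$ and $t+1$.
- The block averages of the quantities in (7) are within $o(1)$ of their limits.
- The empirical second moment of the stored coordinates in the block has norm at most $2$.
- The estimates (9) and (11) below hold.

**Step 1: the corner.** Skip this step if $S=\emptyset$. Let $u_l=\langle z_{l,S},\Delta_S\rangle$. Let $\mathsf K$ be the Gram matrix of the vectors $C_S^{1/2}z_{l,S}$ in the block, let $\Pi$ project onto their span, and let $\psi_l$ be their Gram–Schmidt residuals.

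Given the earlier samples, $\|\psi_l\|^2=z_l^\top Qz_l$ with $0\preceq Q\preceq\Lambda_S$ and $\operatorname{Tr}Q\ge\operatorname{Tr}C_S-K\beta$. Since $\iota(\Lambda_S)\le Kn^{-1/K}$, Lemma 8 shows that its variance is polynomially small. For a Gaussian polynomial of degree four, the $L^p$ norm is at most $(p-1)^2$ times the $L^2$ norm [8]. Hence, on $\mathcal E_t$, we have $\|\psi_l\|^2\ge e_S-K\beta$ except with conditional probability $n^{-3}$. With probability tending to one,
$$\log\det\mathsf K\ge b(\log e_S-K\beta). \tag{9}$$
Moreover $\Pi=\sum_l\psi_l\psi_l^\top/\|\psi_l\|^2$ and $\mathbb E[\psi_l\psi_l^\top\mid\mathcal A_t]\preceq\|\Lambda\|\mathrm{Id}$. So $\|\mathbb E[\Pi\mid\mathcal A_t]\|\le K\beta$ on $\mathcal E_t$.

Let $D_u$ be the mean relative entropy of $\operatorname{Law}(u\mid\Delta_U,\mathcal H)$ with respect to $N(0,\mathsf K)$. The new stored coordinates are independent of $(\theta,\mathcal H)$. So (BL) gives $\mathbb E[D_u\mid\mathcal A_t]\le K\beta L$ on $\mathcal E_t$. By (6),
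$$\mathbb E\,u^\top\mathsf K^{-1}u=\operatorname{Tr}\big(\Pi\, C_S^{-1/2}\hat C_SC_S^{-1/2}\big)=b+o(n).$$
Together with (9), this yields
$$h(u\mid\Delta_U,\mathcal H)\ge\frac b2\big(1+\log(2\pi e_S)\big)-K\beta b-D_u-o(n). \tag{10}$$

**Step 2: the panels.** Transposing where necessary, view a panel $P$ as a $p_P\times N_0$ block with features $a_{lP}\otimes g_{lP}$, where $a_{lP}$ is stored and $g_{lP}$ is not. On this panel, $C_U=C_P\otimes\mathrm{Id}$, and the diagonal entries of $C_P$ are of order $1/n$. Since $p_P\gg\log n$, chi-square tail bounds give, with probability tending to one,
$$\nu_{lP}:=a_{lP}^\top C_Pa_{lP}=(1+o(1))\operatorname{Tr}C_P\quad\text{uniformly in }l,P. \tag{11}$$

The residual label is $u_l+\langle\eta_l,g_l\rangle$, where $\eta_l$ has components $\eta_{lP}=\Delta_P^\top a_{lP}$. Add auxiliary label noise of size $\sigma\le1/n$, and form replicas of $\Delta$ given $\mathcal H$ as in Lemma 10. Feature coordinates outside the corner and the panels act only as independent randomness for the message.

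Fix $j$, and condition on $\mathcal H$ and the replicas before $j$. Let $D_P$ and $D_{lP}$ be the mean relative entropies of $\Delta_P^j$ and $\eta_{lP}^j$ with respect to their laws under $N(0,C)$. That Gaussian is a product over the panels, so
$$\sum_PD_P\le L+I(\Delta^j;\Delta^{<j}\mid\mathcal H).$$
After whitening, observing $\eta_{lP}$ amounts to applying the projection $\nu_{lP}^{-1}C_P^{1/2}a_{lP}a_{lP}^\top C_P^{1/2}\otimes\mathrm{Id}$. The average of these projections over $l$ has norm at most $K/p_P$. By (BL),
$$\frac1b\sum_lD_{lP}\le\frac{KD_P}{p_P}. \tag{12}$$

Let $N'=N_0-k$. Let $Q$ project onto an $N'$-dimensional subspace that is determined by, and orthogonal to, $\eta_{lP}^0,\dots,\eta_{lP}^{j-1}$. Put
$$X_{lP}=\frac{\|Q\eta_{lP}^j\|^2}{N'\nu_{lP}},\qquad Y_{lP}=\frac{\|(\mathrm{Id}-Q)\eta_{lP}^j\|^2}{\nu_{lP}} .$$
Under the Gaussian law, $N'X\sim\chi^2_{N'}$ and $Y\sim\chi_k^2$. In that case $\mathbb Ee^{Y/4}=2^{k/2}$, and a gamma integral with Stirling's formula gives $\mathbb E\exp\big(\frac{N'}4(X-1-\log X)\big)\to\sqrt2$. Apply (DV) to these two functions, and use $X=\|\eta_{lP}^j\|^2/(N'\nu_{lP})-Y/N'$. This gives
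$$\mathbb E\log X_{lP}\ge\frac{\mathbb E\|\eta_{lP}\|^2}{N'\nu_{lP}}-1-\frac{K(D_{lP}+k)}{N_0}. \tag{13}$$

The weights $\pi_P=N_0\operatorname{Tr}C_P/\operatorname{Tr}C_U$ sum to one and satisfy $\pi_P\le KN_0p_P/n$. Since $R_{lj}\ge\sum_PN'\nu_{lP}X_{lP}$, concavity and (11) give
$$\log R_{lj}\ge\log e_U+\sum_P\pi_P\log X_{lP}-o(1).$$
The $\pi$-weighted sum of the first terms in (13) is $(1+o(1))\hat v_l/e_U$, whose block average tends to one. Using (12) and averaging over $l$ and $j$, we obtain
$$\frac1{bk}\sum_{l,j}\mathbb E\log R_{lj}\ge\log e_U-\frac{K(L+J)}n-o(1). \tag{14}$$

**Step 3: information gained in one block.** Apply Lemma 10(b) given $\mathcal H$, and average. By Jensen's inequality, its first term is at most $\frac b2(1+\log q)+o(n)$. Insert (10), (14) and $\rho=e_S/q$. The result is
$$(1-\rho)J+\rho J_U\le\mathcal I+K\beta(L+J+b)+D_u+o(n),\qquad\mathcal I:=\frac{b(1-\rho)}2\Big(1+\log\frac q{e_U}\Big).$$
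Since $J<\infty$, $1-\rho\ge1/K$ and $\beta$ is small, this first gives $J\le K(b+\beta L+D_u)+o(n)$. Substituting that bound back and using Lemma 10(a), we find
$$(1-\rho)I(\theta;M\mid\mathcal H)+\rho I(\theta_U;M\mid\mathcal H)\le\mathcal I+\frac{H(M)}k+K(\beta L+\beta b+D_u)+o(n). \tag{15}$$
The error terms are uniform in $\sigma\le1/n$.

We now remove the auxiliary noise, at fixed $n$. Given $\mathcal H$, the teacher has a density, since $L<\infty$. The $b\le|\Omega|$ feature vectors are almost surely linearly independent on $\Omega$, because a nonzero linear form in $a\otimes x$ vanishes with probability zero. So the exact labels have a density given $\mathcal H$ and the features.

By $L^1$ continuity of translations, the message computed from noisy labels agrees with $M$ with probability tending to one as $\sigma\to0$. For a message with finitely many values, its entropy and mutual informations then converge, so (15) holds for exact labels. Increasing finite truncations extend (15) to countable $M$.

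**Step 4: information used by the corner algorithm.** By Minkowski's determinant inequality and (9),
$$\log\frac{\det C_{S,t}}{\det C_{S,t+1}}=\log\det\Big(\mathrm{Id}+\frac{\mathsf K}{e_U}\Big)\ge b\Big(\log\frac q{e_U}-K\beta\Big).$$
On the complement,
$$\log\frac{\det C_{U,t}}{\det C_{U,t+1}}=\log\det\Big(\mathrm{Id}+\frac bqC_{U,t}\Big)\ge b(1-\rho-K\beta)-o(n).$$
Write relative entropy as cross-entropy minus entropy and use (6). This gives
$$L_{t+1}=L_t+I(\theta;M\mid\mathcal H)-\frac12\log\frac{\det C_t}{\det C_{t+1}}+o(n),$$
and the same identity holds for the $U$ marginals. Take the combination with weights $1-\rho$ and $\rho$. The determinant terms cancel $\mathcal I$ in (15). Thus, on $\mathcal E_{t+1}$,
$$(1-\rho_t)(L_{t+1}-L_t)+\rho_t(L^U_{t+1}-L^U_t)\le\frac{H(M)}k+K(\beta L_t+\beta b+D_u)+o(n).$$

**Step 5: summation.** Let $\Phi_t=\mathbb E\big[((1-\rho_t)L_t+\rho_tL_t^U)\mathbf 1_{\mathcal E_t}\big]$, where we now average over the stored coordinates as well. Step 1 bounds the mean of $D_u$, and the mean of $H(M)/k$ is $o(n)$. Hence
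$$\Phi_{t+1}\le\big(1+K\beta+K|\rho_{t+1}-\rho_t|\big)\big(\Phi_t+K\beta^2n+o(n)\big).$$
The sequence $\rho_t$ has total variation at most $K$, because $e_{S,t}$ and $e_{U,t}$ are monotone and $q_t\ge1/K$. Therefore $\mathbb E[L_T\mathbf 1_{\mathcal E_T}]\le K\beta n+o(n)$.

Under $N(w_T,C_T)$, every estimator based on $\mathcal H_T$ has mean squared error at least $\operatorname{Tr}C_T$. By (T) and the triangle inequality, its true mean squared error given $\mathcal A$ is at least $\operatorname{Tr}C_T-K\sqrt{L_T/n}$. Integrating over $\mathcal E_T$ gives $q_T-K\sqrt\beta-o(1)$. ■

## Appendix C. Optimal risk, isotropic case

**Proof of Theorem 3** (a) By symmetry, assume $N_{\rm in}=N$. Apply Theorem 7 with $n=d$, $r_{\rm out}=N_{\rm out}$ and $r_{\rm in}=0$. The corner is empty, and the whole matrix is one panel of length $N$. Since $F_U(s)=1/(1+s)$, recursion (2) gives $q_T=(1+\tau/T)^{-T}$. Let $T\to\infty$.

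By [17, Theorem 1], an SGD step of size $\eta$ multiplies the expected risk by
$$1-2\eta+\eta^2\,\frac{B-1+(N_{\rm in}+2)(N_{\rm out}+2)}B .$$
For $\eta=B/d$ this equals $1-(1+o(1))B/d$, which gives the limit $e^{-\tau}$. The step is a contraction in mean square, so rounding to a polynomially fine grid does not affect the limit.

(b) Run both optimizers together, and let $\bar w$ be the posterior mean given their final states. By (a), $\mathbb E\|\theta-\bar w\|^2\ge e^{-\tau}-o(1)$. Since SGD attains this value, orthogonality gives $\mathbb E\|\bar w-w^{\rm SGD}\|^2\to0$. Now use $\mathbb E\|\theta-w\|^2=\mathbb E\|\theta-\bar w\|^2+\mathbb E\|\bar w-w\|^2$.

(c) Store the first $\beta d$ samples, rounding feature coordinates to multiples of $\delta\le1/2$ and labels to polynomial accuracy. This takes $K\beta\log(1/\delta)Nd+O(d\log d)$ bits.

Let $\tilde a,\tilde x$ be the conditional means of $a,x$ given the rounded features. Their coordinates are independent, with variance $1-\epsilon$ for some $0<\epsilon\le\delta^2$. Write
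$$\frac y{1-\epsilon}=\Big\langle\frac{\tilde a\otimes\tilde x}{1-\epsilon},\theta\Big\rangle+\xi .$$
Given the rounded features, the errors $\xi_l$ are orthogonal to $\theta$ and to each other. By the law of large numbers, their conditional second moments converge in $L^1$ to $v=(1-\epsilon)^{-2}-1=O(\delta^2)$. By Lemma 9, ridge regression has a limiting squared error $q$ that satisfies
$$q=1-\beta+\frac{\beta v}{v+q}.$$

Take $\delta=\beta$ small. The memory is then below $cNd$, and $q\le1-\beta+K\beta^3<e^{-\beta}$. Continuing with SGD gives the error $qe^{-(\tau-\beta)}<e^{-\tau}$.

Taking instead $\beta=\tau$ and $\delta\to0$ gives $q\to(1-\tau)_+$. No estimator does better, since the data are independent of the component of $\theta$ orthogonal to all the features. ■

## Appendix D. Optimal risk, power-law case

This appendix proves Theorem 5.

### D.1. Normalization and a self-similar solution

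Put $\kappa=n/(c_\alpha\log(N^2/n))$, and rescale the variances to $\lambda_{ij}=n^{-1}(\kappa/ij)^\alpha$. This divides the risk by $n\kappa^{-\alpha}$, so we must show that $2\mathscr R^\star\to\mathsf C_\alpha(f)$.

For $1/2<\gamma\le\omega$ and fixed $u>0$,
$$\#\{i,j\le n^\gamma:ij\le u\kappa\}=\sum_{i\le n^\gamma}\big\lfloor\min(n^\gamma,u\kappa/i)\big\rfloor=(2\gamma-1+o(1))\,u\kappa\log n .$$
The bound $\#\{ij\le X\}\le X(1+\log X)$ controls the tails. So for bounded, piecewise continuous $\varphi$ with $\varphi(u)=O(u^{-\alpha})$,
$$\frac1n\sum_{i,j\le n^\gamma}\varphi(ij/\kappa)\to\frac{f_\gamma}{c_\alpha}\int_0^\infty\varphi(u)\,du,\qquad f_\gamma=\frac{2\gamma-1}{2\omega-1}. \tag{16}$$

Take a square corner of side $\lfloor n^\gamma\rfloor$ with $\gamma<\omega$, or an empty corner with $f_\gamma=0$. By (16), the limits in Assumption 2(3) are, for $s>0$,
$$F_S^\circ(s)=f_\gamma s^{1/\alpha-1},\qquad F_U^\circ(s)=(1-f_\gamma)s^{1/\alpha-1}.$$
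Let $\rho$ correspond to $f_\gamma$ in (5), and put $\mathsf C=\mathsf C_\alpha(f_\gamma)$. Define
$$\bar e_S(x)=\rho\mathsf Cx^{1-\alpha},\quad\bar e_U(x)=(1-\rho)\mathsf Cx^{1-\alpha},\quad\bar s_S(x)=\frac{\Psi(\rho)x^\alpha}{\mathsf C},\quad\bar s_U(x)=\frac{x^\alpha}{\alpha\mathsf C}.$$
Substitution shows that $\bar e_\bullet=F^\circ_\bullet(\bar s_\bullet)$ and
$$\bar s_U(x)=\int_0^x\frac{du}{\bar e_U(u)+\bar e_S(u)},\qquad\bar s_S(x)=\int_0^x\frac{du}{\bar e_U(u)+\bar e_S(x)}. \tag{17}$$
This is the continuous form of (2). The functions $F^\circ_\bullet$ are unbounded at zero, so we compare them with bounded ones.

**Lemma 11** *Fix $0<\delta<1$, and let $F_S,F_U$ come from Assumption 2.*

*(a) If $F_\bullet\le F_\bullet^\circ$, then $q_T\le\mathsf C((1-\delta)\tau)^{1-\alpha}$ for all large $T$.*

*(b) If $\tau=1$ and $F_\bullet\ge F_\bullet^\circ/(1+\delta)$ on $\bar s_\bullet([\delta,1+2\delta])$, then $q_T\ge\mathsf C(1+2\delta)^{1-\alpha}/(1+\delta)$ for all $T$.*

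**Proof** By the monotonicity noted after (2), we can compare $s_{S,t}$ with a trial value by inserting that value into the right side of (2).

(a) Put $x_t=(1-\delta)\beta t$. We show by induction that $s_{\bullet,t}\ge\bar s_\bullet(x_t)$. By homogeneity, the ratio of a $t$-point left Riemann sum for (17) to its integral depends only on $t$. It exceeds $1-\delta$ once $t$ is larger than some $t_0$.

For $1\le t\le t_0$, the claim holds when $\beta$ is small, because $s_{\bullet,t}\ge\beta/q_0$ while $\bar s_\bullet(x_t)=O(\beta^\alpha)$. For $t>t_0$, insert the trial value $\bar s_S(x_t)$. By the induction hypothesis, each right side of (2) is at least $(1-\delta)^{-1}$ times the corresponding Riemann sum, hence at least $\bar s_\bullet(x_t)$.

(b) Put $x_t=\delta+(1+\delta)\beta t$. We show by induction that $s_{\bullet,t}\le\bar s_\bullet(x_t)$, which implies $e_{\bullet,t}\ge\bar e_\bullet(x_t)/(1+\delta)$. With the trial value $\bar s_S(x_t)$, each right side of (2) is at most a left Riemann sum for (17) over $[\delta,x_t]$. The integrands are increasing, so this sum is at most $\bar s_\bullet(x_t)$. ■

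### D.2. Upper bound

We first remove the largest variances with a warm start. Let $\Lambda^s$ have entries $\min(\lambda_{ij},1/(sn))$. Suppose that an estimate $w$ has error $\Delta=\theta-w$ with $\mathbb E\Delta\Delta^\top\preceq\Lambda^{s/2}$.

Take a unit gradient step using $\lceil9sn\operatorname{Tr}\Lambda^{s/2}\rceil$ fresh samples, and then set to zero all entries with $\lambda_{ij}\le1/(sn)$. Since $\mathbb E[\langle z,\Delta\rangle^2z_{ij}^2\mid\Delta]\le9\|\Delta\|^2$, every retained entry has mean squared error at most $1/(sn)$. Symmetry under sign changes of rows and columns makes the second moment of the error diagonal. It is therefore at most $\Lambda^s$.

Start with $w=0$ at $s\asymp\kappa^{-\alpha}$, and double $s$ until it reaches $\epsilon^\alpha$. We have $sn\operatorname{Tr}\Lambda^{s/2}\le Ks^{1/\alpha}n$, so the warm start uses at most $K\epsilon n$ samples, with $K$ independent of $\epsilon$. It keeps $O(n)$ numbers, each to polynomial accuracy.

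Now apply the corner algorithm designed for the prior $\Lambda^{\epsilon^\alpha}$ to the remaining error, with $\tau=1-K\epsilon$. Its final error is a linear function of its initial error, with coefficients independent of that error. So its risk is at most its risk under the design prior.

That prior satisfies Assumption 2. Its row and column sums are $O(\kappa/n)$, the limits exist by (16), and we may take $\Omega=U\cap\{ij\le n\}$. Also $F_\bullet\le F_\bullet^\circ$.

If $\mu\le3/2$, use an empty corner. Otherwise take $1/2<\gamma<\min(\mu-1,\omega)$. In either case the memory is eventually below $m$. Theorem 7(a) and Lemma 11(a) give
$$\limsup2\mathscr R^\star\le\mathsf C_\alpha(f_\gamma)\big((1-\delta)(1-K\epsilon)\big)^{1-\alpha}.$$
Let $\delta,\epsilon\to0$, and let $f_\gamma$ increase to $f$.

### D.3. Lower bound when $\mu<1+\omega$

Choose $\max(1/2,\mu-1)<\gamma'<\gamma<\omega$ and $0<\epsilon<\omega-\gamma$. Put $r=\lfloor n^\gamma\rfloor$ and $N_0=\lfloor n^{\gamma'}\rfloor$, so that $m=o(nN_0)$. We decrease the prior to a panelled one, which cannot increase $\mathscr R^\star$.

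On the $r\times r$ corner, use $\Lambda^{\epsilon^\alpha}$. Split the column indices in $(r,n^{\omega-\epsilon}]$ into consecutive intervals of length $N_0$, discarding any remainder. For an interval with largest element $j^*$, form a panel from the rows with $\epsilon\le ij^*/\kappa\le1/\epsilon$, and give it the variances $\lambda_{ij^*}$. These rows are stored, because $\gamma>1/2$, and there are at least $n^{\epsilon/2}$ of them. Add the transposed panels, and set all other variances to zero.

This prior satisfies Assumption 2 and is panelled. Since $j^*/j\to1$ uniformly on the panels, (16) gives
$$F_S(s)=\frac{f_\gamma}{c_\alpha}\int_0^\infty\frac{du}{\max(u,\epsilon)^\alpha+s},\qquad F_U(s)=\frac{f_{\omega-\epsilon}-f_\gamma}{c_\alpha}\int_\epsilon^{1/\epsilon}\frac{du}{u^\alpha+s}.$$
As $\epsilon\to0$, these converge to $F_S^\circ$ and $F_U^\circ$ locally uniformly on $(0,\infty)$. Given $\delta$, choose $\epsilon$ so that Lemma 11(b) applies, and then let $T\to\infty$ in Theorem 7(b). Letting $\delta\to0$ gives $\liminf2\mathscr R^\star\ge\mathsf C_\alpha(f_\gamma)$. Finally, let $f_\gamma$ decrease to $f$.

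### D.4. Lower bound when $\mu\ge1+\omega$

Here $f=1$, and it suffices to bound the unrestricted Bayes error from below by $1-o(1)$. Decrease the prior to $\Lambda'=\Lambda^{\epsilon^\alpha}$, with limit function $F$. Let $C(v)$ be the matrix of Lemma 9 for one block of $n$ samples with all $v_l=v$. Its limit $C(0)$ is the noiseless posterior covariance.

Let $\mathsf K$ be the Gram matrix of the vectors $\Lambda'^{1/2}z_l$. The singular value decomposition and the Schur complement formula give
$$\operatorname{Tr}\big(C(v)-C(0)\big)\le\|\Lambda'\|\operatorname{Tr}\big[v(v+\mathsf K)^{-1}\big]=\|\Lambda'\|\sum_l\frac v{v+z_l^\top C_{-l}(v)z_l}.$$
By Lemmas 8 and 9,
$$\liminf\mathbb E\operatorname{Tr}C(0)\ge F(s_v)-\frac{\epsilon^{-\alpha}v}{v+F(s_v)},\qquad\text{where } s_v\big(v+F(s_v)\big)=1 .$$
We have $s_v\le s_*$, where $s_*F(s_*)=1$. Letting $v\to0$ therefore gives the lower bound $F(s_*)$. As $\epsilon\to0$, $F(s)\to s^{1/\alpha-1}$, so $F(s_*)\to1=\mathsf C_\alpha(1)$. This completes the proof of Theorem 5. ■
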